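# WHAT KERNEL SCORE MATCHING GENERATES: SPECTRAL BIAS AND FINITE SAMPLE TILT ON THE TORUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A score learned from finitely many samples is biased. A recent replica calculation predicts this bias at each input, but leaves open which distribution the score generates. We answer this question for kernel ridge denoising score matching with an integer-order Matérn kernel. The data have a smooth positive density on the torus of any fixed dimension $d\ge2$, the final noise level is small, and the ridge retains $m=P^\alpha$ modes from $P$ samples, with $\alpha<1$. We prove that stationary Langevin dynamics and reverse diffusion both generate the empirical measure passed through the spectral filter of supervised regression, up to an explicit remainder. When smoothing bias is negligible, the total variation error is $\sqrt{m/P}$ up to a factor $P^{o(1)}$, even if the $L^2$ error of the score diverges polynomially. At order $m/P$ the two samplers differ on smooth observables. Langevin dynamics has an explicit deterministic tilt, which in the zero-noise limit moves mass away from uncertain regions. Reverse diffusion has none.

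## 1 INTRODUCTION

Anonymous (2026) studies denoising score matching (DSM) in the kernel regime with $P$ samples and ridge $\kappa^2$. Their replica calculation predicts that the dataset-averaged score is a smoothed, rescaled score of $p_{\rm eff}\propto p\sqrt{\kappa^2+R_x}$, where $R_x$ is the posterior variance. They leave open what this bias does to the generated distribution and its coverage of modes.

The mean score cannot settle this question. A sampler uses one trained score and depends on it nonlinearly. If the ridge retains $m$ modes, the predicted bias has size $m/P$, while the error of one trained score has size $m^{1/d}\sqrt{m/P}$. The latter diverges once $m\gg P^{d/(d+2)}$. The error is also not a gradient, so the stationary law of Langevin dynamics has no Gibbs formula.

We treat the learned score as a random environment and follow the sampler through all length scales. For a Matérn kernel on the torus, this determines the generated law for $m$ up to $P^{1-\eta}$, for any $\eta>0$.

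### 1.1 MAIN CONTRIBUTIONS

All results assume the setting of Sec. 3: fixed $d\ge2$, a smooth positive density, and $m=P^\alpha$ with $\alpha<1$.

- **Spectral bias of the generated density.** Both samplers produce an explicit spectral filter of the empirical measure, up to a small remainder (Theorem 1). Langevin dynamics remains consistent far beyond the point where the score error diverges.
- **The finite sample tilt.** For a sufficiently weak ridge, we compute the order-$m/P$ bias of every smooth observable for a single trained model (Theorem 2). For Langevin dynamics at zero noise, its sign is opposite to that of $p_{\rm eff}$, and it is weaker than the predicted mean score suggests. For reverse diffusion it vanishes.
- **A bound at every order for diffusion in a learned drift.** Lemma 2 controls each order of the Langevin transition kernel at long times. It allows a non-stationary environment and includes the marginal dimension two.

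## 2 RELATED WORK

**Sampling with an estimated score.** Standard guarantees bound the sampling error by a norm of the score error (Block et al., 2020; Yang & Wibisono, 2022; Chen et al., 2023; Koehler et al., 2023). For Langevin dynamics, even a small $L^2$ error can give a wrong answer (Lee et al., 2022; Cao et al., 2026). Our Langevin results hold where these norms diverge. Li et al. (2025) also allow large errors, but recover a manifold and its uniform measure. For reverse diffusion, sharp rates are known for other estimators (Dou et al., 2024). What we add there is the identity of the generated density and the absence of the tilt.

**Kernel and linear score models.** Sriperumbudur et al. (2017) and Zhou et al. (2020) give convergence rates for kernel score matching. Wang et al. (2026) derive finite sample corrections for linear denoisers. Latourelle-Vigeant et al. (2026) show that inner-product kernels generate a Gaussian law when $P\asymp d$. The filter in Theorem 1 is the equivalent kernel of Silverman (1984). Gabriel et al. (2025) conjecture a link between equivalent kernels and diffusion models, and Theorem 1 proves a statement of that kind. Plainer et al. (2025) observe experimentally that Langevin simulation and reverse diffusion can disagree.

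**Random environments.** Dimension two is marginal for diffusion in a random drift (Fisher, 1984). Bricmont & Kupiainen (1991) and Sznitman & Zeitouni (2006) prove diffusive behaviour for small, stationary, isotropic disorder in $d\ge3$. We borrow their renormalization viewpoint. Our problem is easier in that the disorder vanishes polynomially with system size, and harder in that symmetry is only approximate. Inducting on the order of an expansion while separating means from fluctuations is familiar from singular SPDEs (Duch, 2021; Linares et al., 2024).

## 3 SETUP

**Data and forward process.** Fix $d\ge2$ and a $C^\infty$ density $p>0$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\hat p=P^{-1}\sum_\mu\delta_{x_\mu}$ be the empirical measure of $P$ i.i.d. samples. A subscript $\beta$ on $p$ or $\hat p$ denotes convolution with $\mathcal N(0,\beta I)$, and $s_\beta=\nabla\log p_\beta$.

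**Score model.** The kernel is $K=(1-\Delta)^{-r}$, with an integer $r>d/2+1$, acting separately on each output coordinate. The predictor $\bar f$ is the Gaussian-process posterior mean. It minimizes
$$\sum_\mu\mathbb E_\epsilon\big|\epsilon-f(x_\mu+\sqrt\beta\,\epsilon)\big|^2+\kappa^2\|f\|_K^2 .$$
By Gaussian integration by parts, the score $\hat s_\beta=-\bar f/\sqrt\beta$ solves
$$(A+\hat p_\beta)\,\hat s_\beta=\nabla\hat p_\beta,\qquad A=\ell^{2r}(1-\Delta)^r,\qquad \ell^{2r}=\kappa^2/P. \tag{1}$$
The same equation defines the limit $\beta=0$. The solution is $C^1$.

**Scaling.** The length $\ell$ is the resolution of the model, and $m=\ell^{-d}$ is the order of the number of retained modes. We let $P\to\infty$ with
$$m=P^\alpha\quad(0<\alpha<1),\qquad \varepsilon=\sqrt{m/P},\qquad \beta=b\,\ell^2\quad(b\ge0\text{ fixed}).$$

**Samplers.** Let $q^{\rm L}$ be the stationary density of $dX=\hat s_\beta(X)\,d\tau+\sqrt2\,dW$. For reverse diffusion, fit (1) at each noise level with the same ridge. Start from the uniform law, put $T=\log P$, and run $dX=\hat s_{T-\tau}(X)\,d\tau+dW$ until $\tau=T-\beta$. Call the resulting density $q^{\rm R}$.

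**The supervised filter.** Let $(\lambda_\rho,\phi_\rho)$ be the eigenpairs of $K$ on $L^2(p_\beta)$, and put $G=(A+p_\beta)^{-1}$. Define
$$p^{\rm EK}=p_\beta\,G\hat p_\beta=p_\beta\sum_\rho\frac{\lambda_\rho}{\lambda_\rho+\kappa^2/P}\Big(\int\phi_\rho\,d\hat p_\beta\Big)\phi_\rho .$$
The local form of this filter is $F_a(k)=a/(a+|k|^{2r})$. We write $F=F_{p(x)}(k)$ and
$$\langle\!\langle g\rangle\!\rangle=\int_{\mathbb T^d}\int_{\mathbb R^d}g(x,k)\,e^{-b|k|^2}\frac{dk}{(2\pi)^d}\,dx .$$

## 4 MAIN RESULTS

### 4.1 THE GENERATED DENSITY

**Theorem 1.** *In the setting of Sec. 3, for every $\eta>0$, with probability tending to one,*
$$\|q^{\rm L}-p^{\rm EK}\|_{L^2}+\|q^{\rm R}-p^{\rm EK}\|_{L^1}\le P^\eta\big(\varepsilon^2+\ell\varepsilon+\ell^{2r}\big). \tag{2}$$
*If $\alpha>d/(d+4r)$, both samplers are at total variation distance $\varepsilon P^{o(1)}$ from $p_\beta$, and in probability*
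$$\frac{\chi^2(q^{\rm L}\,\|\,p_\beta)}{\varepsilon^2}\to\langle\!\langle F^2\rangle\!\rangle,\qquad \frac{\ell^2}{\varepsilon^2}\int|\hat s_\beta-s_\beta|^2p_\beta\to\langle\!\langle|k|^2F^2\rangle\!\rangle. \tag{3}$$

Thus for $d/(d+2)<\alpha<1$ the score error diverges polynomially, while the error of its stationary law vanishes polynomially.

### 4.2 THE FINITE SAMPLE TILT

Define $\Psi$, up to an additive constant, by
$$\Psi'(a)=\frac1{a^2}\int F_a(1-F_a)\Big[\frac rd+\frac12-\frac{2r-1}{d}F_a\Big]e^{-b|k|^2}\frac{dk}{(2\pi)^d}. \tag{4}$$

**Theorem 2.** *In the setting of Sec. 3, let $d/(d+2r)<\alpha<1$. For every smooth $\varphi$, in probability,*
$$\frac Pm\Big(\int\varphi\,q^{\rm L}-\int\varphi\,d\hat p_\beta\Big)\to\operatorname{Cov}_p\big(\varphi,\Psi(p)\big),\qquad \frac Pm\Big(\int\varphi\,q^{\rm R}-\int\varphi\,d\hat p_\beta\Big)\to0 .$$

For $\alpha>1/2$, the scale $m/P$ exceeds the sampling noise $P^{-1/2}$, and $\hat p_\beta$ may be replaced by $p_\beta$.

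**Zero noise.** Let $b=0$, $\theta=d/2r$ and $c_0=\int F_1\,dk/(2\pi)^d$. Then $F_a$ integrates to $c_0a^\theta$, and $a\partial_aF_a=F_a(1-F_a)$. Differentiating twice shows that $F_a(1-F_a)$ and $F_a^2(1-F_a)$ integrate to $\theta c_0a^\theta$ and $\frac12\theta(1-\theta)c_0a^\theta$. Hence
$$\Psi(a)=-\Big(\frac d{2r-d}+\frac1{4r}\Big)c_0\,a^{\theta-1}.$$
The equivalent-kernel posterior variance $R_x=\kappa^2G(x,x)/P$ satisfies $R_x/\kappa^2\sim\varepsilon^2c_0\,p(x)^{\theta-1}$. The tilt is therefore that of a density proportional to $p\exp(cR_x/\kappa^2)$. To first order in $m/P$:

| Density | Coefficient $c$ |
|---|---|
| $p_{\rm eff}$ of Anonymous (2026) | $+\frac12$ |
| Density whose score is their predicted mean, $(1+R_x/\kappa^2)\nabla\log p_{\rm eff}$ | $-\frac d{2r-d}-\frac12$ |
| Langevin dynamics (Theorem 2) | $-\frac d{2r-d}-\frac1{4r}$ |
| Reverse diffusion (Theorem 2) | $0$ |

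Langevin dynamics underweights the sparse, uncertain parts of the data.

**Positive noise.** Rescale $k$ in (4). The sign of $\Psi'(a)$ is that of $\frac{2r+d}{4r-2}$ minus the mean of $F_1$ under the weight $F_1(1-F_1)\exp(-ba^{1/r}|k|^2)$. Since $F_1$ decreases in $|k|$, this mean increases strictly with $ba^{1/r}$, from $(1-\theta)/2$ to $1$. Also $\frac12<\frac{2r+d}{4r-2}<1$. So there is a unique $b_*>0$ such that the tilt favours higher density where $bp^{1/r}<b_*$ and lower density where $bp^{1/r}>b_*$.

## 5 DERIVATION SKETCH

**The obstacle.** In units of $\ell$, the score error is a random drift of size $\varepsilon$ with correlation length one. The sampler must cross a distance $1/\ell$. Direct estimates bound the $j$-th order of perturbation theory by $(\varepsilon/\ell)^j$, which may grow with $j$. We show that the true size is $\varepsilon^j$, up to $P^{o(1)}$.

**Fluctuations and means.** At each dyadic time scale, lower orders create a new local perturbation. Its fluctuations average out when $d\ge2$. Its mean is dangerous, because a small mean velocity accumulates.

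**Amplifying the inhomogeneity.** Reflection symmetry makes the mean velocity vanish when the data density is constant. In general the velocity is a polynomial of bounded degree in the amplitude of the density variation. The induction hypothesis bounds this polynomial even after the variation is greatly amplified. Its value at the true amplitude must therefore be small.

**Evaluation.** Only two orders then matter. At second order, part of the score bias cancels exactly against the response to the fluctuations. Three quadratic forms remain, and they give (4). Reverse diffusion spends little time at small noise, so a residual estimate suffices for it. Appendix A contains the full proofs.

## 6 DISCUSSION

In this model, supervised spectral bias describes the generated density itself. Whether the finite sample score bias reaches smooth observables at order $m/P$ depends on the sampler.

**Limitations and future directions.** The dimension is fixed, time is continuous, and the score is the posterior mean for one family of kernels. The results do not cover $m\asymp P$, which corresponds to $R/\kappa^2\asymp1$ as in the experiments of Anonymous (2026). They also do not cover growing dimension, feature learning, or $d=1$, where the sum of (12) is too large.

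## A FULL DERIVATION OF THE GENERATED DENSITIES

### A.1 NOTATION AND BASIC ESTIMATES

- **Probability.** $X\prec Y$ means $\Pr(|X|>P^\eta Y)=O(P^{-D})$ for all $\eta,D>0$. A bound on $\|X\|_\star$ means a bound on every moment norm of $X$, with a constant depending on the order.
- **Microscopic variable.** Put $z=x/\ell$ and $N=\varepsilon^{-2}$, and extend everything periodically to $\mathbb R^d$. Then $A=(\ell^2-\Delta_z)^r$ and $\hat p=N^{-1}\sum_\mu\delta_{z_\mu}$.
- **Local norms.** Let $(\chi_o)_{o\in\mathbb Z^d}$ be a partition of unity by translates of a smooth bump. Put $|f|_s=\sup_o\|\chi_of\|_{H^s}$, always computed in the variable $z$.

Since $r-1>d/2$, the space $H^{r-1}$ is an algebra of bounded functions. Consequently
$$\begin{gathered}\|f\|_\infty+\|\nabla_zf\|_\infty\le C|f|_r,\qquad |fg|_r\le C|f|_r|g|_r,\\ |wf|_{1-r}\le C|w|_{1-r}|f|_r,\qquad \Big|\int_{\mathbb T^d}wf\,dx\Big|\le C|w|_{-r}|f|_r .\end{gathered} \tag{5}$$

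**Lemma 1.** *(a) Let $V$ be a function bounded above and below by positive constants, and let $|w|_{1-r}$ be sufficiently small. Then*
$$\|\chi_o(A+V+w)^{-1}\chi_{o'}\|_{H^{-r}\to H^r}\le Ce^{-c|o-o'|}.$$
*In particular, the inverse is bounded from $|\cdot|_{-r}$ to $|\cdot|_r$.*

*(b) Let $\mathcal X$ be a Poisson process of intensity $N\pi$, with $\pi$ bounded and $N\ge1$. Then $\|\chi_oN^{-1/2}(\mathcal X-N\pi)\|_{H^{1-r}}$ has uniformly bounded moments. For both Poisson and i.i.d. samples, $|\hat p-p|_{1-r}\prec\varepsilon$.*

*Proof.* (a) This is the argument of Combes & Thomas (1973). The form of $A+V$ is uniformly coercive on $H^r$, and $w$ is a small perturbation of it. Conjugation by $e^{\vartheta\cdot z}$ fixes $V+w$ and changes the form of $A$ by $O(|\vartheta|)$. The conjugated inverse is therefore bounded for small $|\vartheta|$. Choose $\vartheta$ parallel to $o-o'$.

(b) Point masses are bounded in $H^{1-r}$. Rosenthal's inequality in Hilbert space (Pinelis, 1994) bounds the $n$-th moment by $C_n(1+N^{1-n/2})$ for $n\ge2$, in either sampling model. A union bound over $O(m)$ cubes gives the last claim. □

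### A.2 EXPANSION AROUND A CONSTANT DENSITY

Sections A.2 and A.3 use the variable $z$. Let $H_t=e^{t\Delta}$, fix $a$ in the range of $p$, and put $G_a=(A+a)^{-1}$ and $w_b=H_{b/2}w$. Suppose the data measure is $a+w$ with $|w|_{1-r}$ small. By (1), the drift $\sigma=\ell\hat s_\beta$ is the sum of
$$\sigma_j[w]=(-G_aw_b)^{j-1}G_a\nabla w_b,\qquad j\ge1 .$$
The part of $e^{t(\Delta+\sigma\cdot\nabla)}$ of degree $j$ in $w$ is $T_0(t)=H_t$ for $j=0$, and otherwise
$$T_j[w](t)=\sum_{l\ge1}\ \sum_{j_1+\dots+j_l=j}\ \int_{t_0+\dots+t_l=t}H_{t_0}(\sigma_{j_1}\!\cdot\!\nabla H_{t_1})\cdots(\sigma_{j_l}\!\cdot\!\nabla H_{t_l}).$$
These operators satisfy
$$T_j(t+t')=\sum_{i=0}^jT_i(t)T_{j-i}(t'),\qquad T_j(t)1=0\quad(j\ge1). \tag{6}$$

Now let $w$ be any random distribution whose local norms $\|\chi_ow\|_{H^{1-r}}$ have uniformly bounded moments. Insert partitions of unity in $\sigma_j$ and apply Lemma 1(a) and Hölder's inequality. This gives $\|\sigma_j(z)\|_\star\le C$. Replacing $w$ by another such distribution that agrees with it on $B(z,R)$ changes $\sigma_j(z)$ by $O(e^{-cR})$ in every moment norm.

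Since $|\nabla H_t|\le Ct^{-1/2}H_{2t}$, for $t\ge1$ we obtain
$$\|T_j(t;x,y)\|_\star\le Ct^{j/2}H_{2t}(x-y). \tag{7}$$
This also holds pathwise for $j\ge1$, with constant $(C|w|_{1-r})^j$.

If $w=w'$ on $B(x,R)$ or on $B(y,R)$, then
$$\|(T_j[w]-T_j[w'])(t;x,y)\|_\star\le Ct^{j/2}e^{-cR/\sqrt t}H_{4t}(x-y). \tag{8}$$
Indeed, on chains that stay within $R/2$ of that endpoint, the $\sigma_i$ change by $O(e^{-cR})$. On any other chain, the squared steps divided by their times sum to at least $R^2/4t$. Half of the Gaussian exponent then supplies a factor $e^{-cR^2/t}$.

### A.3 A LONG-TIME BOUND AT EVERY ORDER

For $\Lambda\ge1$, call $w=\rho+\zeta N^{-1/2}(\mathcal X-N\pi)$ **$(t,\Lambda)$-flat** if:

- $\mathcal X$ is Poisson on $\mathbb R^d$ with intensity $N\pi$, and $|\zeta|\le1$;
- $\rho$ and $\pi$ are deterministic, with $|\rho|\le\Lambda$ and $\Lambda^{-1}\le\pi\le\Lambda$;
- $\rho$ and $\pi$ have Lipschitz constant at most $\Lambda t^{-1/2}$.

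**Lemma 2.** *Let $d\ge2$, and fix $j$, $\Lambda$ and $\eta>0$. Uniformly over powers of two $t\ge1$ and $(t,\Lambda)$-flat $w$,*
$$\sup_{x,y}\|T_j(t;x,y)\|_\star\le Ct^{\eta-d/2}.$$

*Proof.* We induct on $j$, for all $\Lambda$ and $\eta$ together. The case $j=0$ is immediate. Write $\lessapprox$ for inequality up to a factor $Ct^{C\eta}$, where the constant in the exponent depends only on $j$ and $d$. Call a quantity negligible if it is $O(t^{-D})$ for all $D$.

**Step 1: dyadic decomposition.** Put
$$Q_1=T_j(1),\qquad Q_\tau=\sum_{0<i<j}T_i(\tau/2)T_{j-i}(\tau/2)\quad(\tau=2,4,\dots,t).$$
By (6), $T_j(\tau)=H_{\tau/2}T_j(\tau/2)+T_j(\tau/2)H_{\tau/2}+Q_\tau$. Iterating gives
$$T_j(t)=\sum_\tau\ \sum_{i+i'=t/\tau-1}H_{i\tau}Q_\tau H_{i'\tau}.$$
Fix $\tau$, put $n=t/\tau$, and measure lengths in units of $\sqrt\tau$. Write $Q$ for the rescaled $Q_\tau$. There are $1+\log_2t$ scales, so it suffices to prove
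$$\sum_{i+i'=n-1}\|H_iQH_{i'}(x,y)\|_\star\lessapprox n^{-d/2}. \tag{9}$$
The kernel $Q$ has three properties.

1. $Q1=0$.
2. $\|Q(z,z')\|_\star\lessapprox1$, and the region $|z-z'|>t^\eta$ contributes negligibly. This follows from (7), Hölder's inequality and the induction hypothesis. It requires only that $w$ be $(\tau,2\Lambda)$-flat.
3. Up to a negligible error, $Q(z,\cdot)$ depends only on $w$ in $B(z,t^\eta)$. To see this, resample the points outside the ball, apply the chain estimate (8), and take a conditional expectation.

**Step 2: the mean displacement is small.** Let $M(z)=\mathbb E\int Q(z,z')(z'-z)\,dz'$. We claim that
$$|M(z)|\lessapprox n^{-1/2}. \tag{10}$$
Put $\lambda_0=\sqrt n/(2\Lambda^2t^\eta)$. If $\lambda_0<1$, the claim follows from property 2. Otherwise let $\Pi$ be the nearest-point projection onto $B(z,t^\eta)$, and define
$$\rho_\lambda=\rho(z)+\lambda\big(\rho\circ\Pi-\rho(z)\big),\qquad \pi_\lambda=\pi(z)+\lambda\big(\pi\circ\Pi-\pi(z)\big).$$
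In the present units, each bracket has size at most $\Lambda t^\eta n^{-1/2}$ and Lipschitz constant at most $\Lambda n^{-1/2}$. The new environment is therefore $(\tau,2\Lambda)$-flat for all $|\lambda|\le\lambda_0$. By property 2, its mean displacement $M_\lambda$ at $z$ satisfies $|M_\lambda|\lessapprox1$ throughout this range.

Every cumulant of $w$ is affine in $\lambda$, and $Q$ is $j$-linear in $w$. Hence $M_\lambda$ is a polynomial in $\lambda$ of degree at most $j$. At $\lambda=0$ the law of $w$ is invariant under reflection through $z$, so $M_0=0$.

Equivalence of norms on polynomials of degree at most $j$ now gives
$$|M_1|\le C_j\lambda_0^{-1}\sup_{|\lambda|\le\lambda_0}|M_\lambda|\lessapprox n^{-1/2}.$$
At $\lambda=1$ the environment can be coupled to equal the original one on the ball. So $M_1-M(z)$ is negligible, which proves (10).

**Step 3: summation.** The terms of (9) with $i=0$ or $i'=0$ obey the bound by property 2. For the others, property 1 gives, up to a negligible error,
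$$H_iQH_{i'}(x,y)=\int H_i(x-z)\Phi(z)\,dz,$$
$$\Phi(z)=\int_{|z'-z|\le t^\eta}Q(z,z')\big[H_{i'}(z'-y)-H_{i'}(z-y)\big]\,dz'.$$
For $l=1,2$, let $g_l(z)=\sup_{|z'-z|\le t^\eta}|\nabla^lH_{i'}(z'-y)|$. Then $\|g_l\|_\infty\lessapprox i'^{-(d+l)/2}$ and $\|g_l\|_1\lessapprox i'^{-l/2}$. Note that $\max(i,i')\ge n/3$.

Taylor's formula and (10) give $|\mathbb E\Phi|\lessapprox n^{-1/2}g_1+g_2$. The mean therefore contributes
$$\lessapprox n^{-d/2}\big(n^{-1/2}i'^{-1/2}+i'^{-1}\big). \tag{11}$$

For the fluctuation, we have $\|\Phi(z)\|_\star\lessapprox g_1(z)$. Tile space by cubes of side $2t^\eta$ and split them into $2^d$ parity classes. After the replacement in property 3, cubes in one class give independent contributions. For independent centred variables, $\|\sum X_k\|_\star^2\le C\sum\|X_k\|_\star^2$ by the Marcinkiewicz–Zygmund inequality. With Cauchy–Schwarz on each cube, the fluctuation is
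$$\lessapprox\|H_i(x-\cdot)\,g_1\|_{L^2}\lessapprox n^{-d/2}\big(i'^{-1/2-d/4}+n^{-1/2}i^{-d/4}\big). \tag{12}$$
The last step uses $\|H_i\|_\infty\|g_1\|_2$ when $i\ge i'$, and $\|H_i\|_2\|g_1\|_\infty$ otherwise.

For $d\ge2$, the brackets in (11) and (12) sum to $O(\log n)$. This proves (9). □

Combine Lemma 2 with the tail bound (7), and apply (6) along the binary expansion of an integer $i\le t$. This yields
$$\sup_y\int\|T_j(i;x,y)\|_\star\,dx\le Ct^\eta. \tag{13}$$
Indeed, the expansion has $O((1+\log t)^j)$ terms, and in each of them all but at most $j$ factors are heat kernels.

### A.4 EXPANSION OF THE STATIONARY DENSITY

For $\zeta\in[0,1]$, replace $\hat p$ in (1) by $p+\zeta(\hat p-p)$. Let $s_\beta+u(\zeta)$ be the resulting drift and $q(\zeta)$ its stationary density. With $\xi=\hat p_\beta-p_\beta$,
$$u(\zeta)=(A+p_\beta+\zeta\xi)^{-1}\big(\zeta\nabla\xi-\zeta\xi s_\beta-As_\beta\big). \tag{14}$$

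For a vector field $u$, let $\mathcal Su$ be the solution $f$ of $\operatorname{div}(p_\beta\nabla f)=\operatorname{div}(p_\beta u)$ with $\int fp_\beta=0$. Elliptic regularity gives $\|\mathcal Su\|_2\le C\|u\|_{H^{-1}}$. Writing $q=p_\beta(1+f)$, stationarity becomes
$$f=\mathcal S[u(1+f)]. \tag{15}$$

Suppose $|\xi|_{1-r}\le1$. By Lemma 1, $\|u(\zeta)\|_\infty=o(1)$ for complex $|\zeta|\le1/P$. Thus $q(\zeta)$ extends to a bounded analytic $L^2$-valued function on that disc. Let $q_j$ be its Taylor coefficients.

**Lemma 3.** $\|q_2\|_2\prec\varepsilon^2$ *and* $\|q^{\rm L}-q_0-q_1-q_2\|_2\prec\varepsilon^3$.

*Proof.* We may take a Poisson$(P)$ number of samples. That number equals $P$ with probability at least $cP^{-1/2}$, so conditioning preserves $\prec$.

Fix $\delta>0$ so small that $\varrho=P^{-\delta}$ satisfies $\varrho^2\ge\max(\ell,\varepsilon)$. Choose a power of two $t$ with $h:=t\ell^2\asymp\varrho^4$. The event $\mathcal E=\{|\hat p-p|_{1-r}\le\varrho\}$ fails with probability $O(P^{-D})$ for every $D$. In this proof, negligible means smaller than every power of $1/P$.

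**Step 1: a local polynomial approximation.** Work in the variable $z$ and fix an endpoint $y$. Let $B=B(y,\varrho/\ell)$ and $a=p(\ell y)$. Put $\pi=p(\ell\,\Pi_B\cdot)$, where $\Pi_B$ projects onto $B$. Extend the sample in $B$ to a Poisson process $\mathcal X$ of intensity $N\pi$. On $B$, the data measure equals $a+\varrho w$, where
$$w=\frac{\pi-a}{\varrho}+\zeta'N^{-1/2}(\mathcal X-N\pi),\qquad \zeta'=\frac{\zeta\varepsilon}{\varrho}.$$
This $w$ is $(t,C)$-flat for all $|\zeta'|\le1$.

Let $w'$ be $w$ times a smooth cutoff that is supported in $B$ and equals one on $\frac12B$. Define
$$S(i)=\sum_{j\le J}\varrho^jT_j[w'](i).$$
The radius of $B$ is of order $P^\delta\sqrt t$. By (8), Lemma 2 and (13) therefore hold for $w'$ at the endpoint $y$. Each $T_j$ is a polynomial in $\zeta'$ of degree at most $j$, so the same bounds hold for its coefficients. In particular, the coefficient of $\zeta^k$ in $S(t;x,y)$ has moment norms $O(P^\eta t^{-d/2}(\varepsilon/\varrho)^k)$.

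**Step 2: the remainder.** Work on $\mathcal E$ with $\zeta\in[0,1]$, so that $|w'|_{1-r}\le C$. Let $\mathsf P_i$ be the true semigroup and $\mathsf P_i'$ the semigroup for the data $a+\varrho w'$. The series $\mathsf P_1'=\sum_j\varrho^jT_j[w'](1)$ converges by the pathwise form of (7). Telescoping and (6) give
$$\mathsf P_t-S(t)=\sum_{i=0}^{t-1}\mathsf P_{t-1-i}\Big[(\mathsf P_1-\mathsf P_1')S(i)+\sum_{j\le J}\ \sum_{j'>J-j}\varrho^{j+j'}T_{j'}(1)T_j(i)\Big].$$
Evaluate the kernels at $(x,y)$ and periodize in $x$.

By the resolvent identity and Lemma 1(a), the two bounded drifts differ by $O(e^{-c\varrho/\ell})$ on $\frac14B$. The chain estimate behind (8) then makes $(\mathsf P_1-\mathsf P_1')(\cdot,z)$ negligible for $z\in\frac18B$. By (7), $S(i;\cdot,y)$ has negligible mass outside $\frac18B$. So the first term in the bracket is negligible.

The second term has supremum at most $C\varrho^{J+1}\sum_{j\le J}\int|T_j(i;z,y)|\,dz$. Markov operators contract the supremum norm. By (13), applied to the coefficients in $\zeta'$, the remainder has moment norms $O(P^\eta t\varrho^{J+1})$, including the supremum over $\zeta\in[0,1]$. Taking $J$ large makes this $O(P^{-D})$ for any prescribed $D$.

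**Step 3: stationarity.** Return to the unit torus. Let $\mathsf U(\zeta)$ evolve densities for time $h$ under the learned drift, and let $\mathsf U^0$ do so under $s_\beta$. By the Poincaré inequality, $(1-\mathsf U^0)^{-1}$ has norm $O(1/h)$ on mean-zero functions in $L^2$. Extend it by zero on constants. Then
$$q(\zeta)=p_\beta+\mathcal T(\zeta)q(\zeta),\qquad \mathcal T(\zeta)=(1-\mathsf U^0)^{-1}\big(\mathsf U(\zeta)-\mathsf U^0\big).$$
Since $\|u(0)\|_\infty=O(\ell^{2r})$, Duhamel's formula gives $\|\mathcal T(0)\|=O(\ell^{2r}/h)=o(1)$.

Integrating the bounds of Steps 1 and 2 over $x$ and $y$ controls Hilbert–Schmidt norms. By Markov's inequality, with probability $1-O(P^{-D})$ and uniformly for $\zeta\in[0,1]$,
$$\mathcal T(\zeta)=\mathcal T(0)+\sum_{k=1}^J\zeta^k\mathcal T_k+O(P^{-D}),\qquad \|\mathcal T_k\|\le\bar\varepsilon^{\,k},\qquad \bar\varepsilon=P^{(2d+6)\delta}\varepsilon .$$
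Take $\delta$ small enough that $\bar\varepsilon\to0$. The function
$$\tilde q(\zeta)=\Big(1-\mathcal T(0)-\sum_k\zeta^k\mathcal T_k\Big)^{-1}p_\beta$$
is analytic and bounded for $|\zeta|\le1/(4\bar\varepsilon)$. Cauchy's estimates give the two claimed bounds for $\tilde q$, with $\bar\varepsilon$ in place of $\varepsilon$.

Finally, $q-\tilde q$ is $O(P^{-D})$ on $[0,1]$, and it is bounded and analytic for $|\zeta|\le1/P$. Finite differences with step $P^{-1-D/3}$ show that its first three Taylor coefficients are $O(P^{2-D/3})$. Since $\delta$ can be arbitrarily small and $D$ arbitrarily large, the lemma follows. □

### A.5 LANGEVIN DYNAMICS

We return to i.i.d. samples and the variable $x$. Abbreviate $p_\beta,s_\beta$ to $p,s$. This does not affect limits, because $p_\beta\to p$ in $C^\infty$.

We use the standard semiclassical calculus with parameter $\ell$ (Zworski, 2012). Principal symbols multiply under composition, and the inverse of an elliptic operator has the reciprocal principal symbol. Thus $G$ has order $-2r$ and symbol $F/p$, while $AG$ has order zero and symbol $1-F$.

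**Lemma 4.** *If $\mathsf B$ is a semiclassical operator of order less than $-d$ with principal symbol $g$, then $\varepsilon^{-2}\int\xi\,\mathsf B\xi\to\langle\!\langle pg\rangle\!\rangle$ in probability.*

*Proof.* Let $M$ be the kernel of $e^{\beta\Delta/2}\mathsf Be^{\beta\Delta/2}$. Its symbol gives $\|M\|_{\rm op}=O(1)$, $\|M\|_{\rm HS}^2=O(m)$ and
$$M(x,x)=m\int g(x,k)e^{-b|k|^2}\frac{dk}{(2\pi)^d}+o(m).$$
The quadratic form equals $P^{-2}\sum_{\mu,\nu}\tilde M(x_\mu,x_\nu)$, where $\tilde M$ is $M$ centred in each variable. The off-diagonal part has mean zero and variance $O(m/P^2)=o(\varepsilon^4)$. On the diagonal, centring contributes $O(1/P)$ in $L^2$, and the law of large numbers gives the limit. □

**The first two orders.** Without the term $As$, the Taylor coefficients of (14) are
$$u_1=G(\nabla\xi-\xi s),\qquad u_2=-G(\xi u_1),\qquad |u_j|_r\prec\varepsilon^j/\ell .$$
Those of (15) are then $f_1=\mathcal Su_1$ and $f_2=\mathcal S(u_2+u_1f_1)$. Restoring $As=O(\ell^{2r})$ changes the coefficient of order $j\le2$ of $f$ by $\prec\ell^{2r}(\varepsilon/\ell)^j$ in $L^2$. Lemma 3 gives
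$$\|q^{\rm L}/p-1-f_1-f_2\|_2\prec\varepsilon^3+\ell\varepsilon^2+\ell^{2r},\qquad \|f_2\|_2\prec\varepsilon^2. \tag{16}$$

Put $v=G\xi$. Differentiating $(A+p)v=\xi$ yields
$$u_1=\nabla v+e,\qquad e=-G(s\,Av),\qquad f_1=v+\mathcal Se-\int vp. \tag{17}$$
We have $|v|_r+|e|_r\prec\varepsilon$. Also $Gp=1-\ell^{2r}G1$ and $\int\xi=0$, so $\int vp\prec\ell^{2r}\varepsilon$.

The map $\xi\mapsto e$ has order $-2r$. The Fourier coefficients of $e$ therefore satisfy $\mathbb E|\hat e(n)|^2\le CP^{-1}(1+\ell|n|)^{-4r}$. Summing over $n\in\mathbb Z^d$,
$$\mathbb E\|\mathcal Se\|_2^2\le C\,\mathbb E\|e\|_{H^{-1}}^2\le C\ell^2\varepsilon^2\log P. \tag{18}$$

**Proof of Theorem 1 for $q^{\rm L}$.** Since $p^{\rm EK}=p(1+v)+O(\ell^{2r})$, equations (16)–(18) give (2).

If $\alpha>d/(d+4r)$, the remainder is polynomially smaller than $\varepsilon$. Moreover $\|\hat s_\beta-s-\nabla v\|_\infty\prec\varepsilon+\varepsilon^2/\ell+\ell^{2r}$. Lemma 4, applied to $\int pv^2$ and $\ell^2\int p|\nabla v|^2$, gives (3). The total variation claim follows from $\|v\|_2^2/\|v\|_\infty\le\|v\|_1\le\|v\|_\infty$. □

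**Proof of Theorem 2 for $q^{\rm L}$.** Solve $-\operatorname{div}(p\nabla\psi)=p(\varphi-\int\varphi p)$ and put $Y=\nabla\psi$. For every $u$,
$$\int\varphi p\,\mathcal Su=\int pY\cdot u .$$
Also $G(pY)=Y-GAY$, with $|GAY|_r=O(\ell^{2r})$. Under the assumption on $\alpha$, the remainder in (16) and all terms containing $GAY$ are $o(\varepsilon^2)$. Below, $\simeq$ means equality up to $o(\varepsilon^2)$ in probability.

At first order,
$$\int\varphi pf_1\simeq\int Y\cdot(\nabla\xi-\xi s)=\int\varphi\,\xi .$$
This accounts for the empirical average in the theorem.

At second order,
$$\int\varphi pf_2\simeq\int(pf_1-\xi)\,Y\cdot u_1 .$$
Insert (17) and $\xi=Av+pv$. The two terms $pv$ cancel. Integrate the term containing $\nabla v$ and $f_1-v$ by parts, and use (18). This leaves
$$\int\varphi pf_2\simeq-\int Av\;Y\cdot\nabla v-\int Av\;Y\cdot e-\int pv\,Y\cdot\nabla\mathcal Se. \tag{19}$$
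We divide each term by $\varepsilon^2$ and apply Lemma 4.

*First term.* Since $v\in H^{r+1}$, integration by parts gives
$$2\int Av\;Y\cdot\nabla v=\int v\big([A,Y\cdot\nabla]-(\operatorname{div}Y)A\big)v .$$
The commutator has order $2r$ and principal symbol $2r|k|^{2r-2}\sum_{i,j}k_ik_j\partial_iY_j$. Its angular average is $(2r/d)|k|^{2r}\operatorname{div}Y$. Using $\nabla_xF=F(1-F)s$, the limit is
$$-\Big(\frac rd-\frac12\Big)\langle\!\langle F(1-F)\operatorname{div}Y\rangle\!\rangle=\Big(\frac rd-\frac12\Big)\langle\!\langle F(1-F)(1-2F)\,Y\cdot s\rangle\!\rangle .$$

*Second term.* By (17), the limit is $\langle\!\langle F(1-F)^2\,Y\cdot s\rangle\!\rangle$.

*Third term.* We have $\Delta\mathcal Se=\operatorname{div}e+s\cdot(e-\nabla\mathcal Se)$. By (18), we may replace $\nabla\mathcal Se$ with $\nabla\Delta^{-1}\operatorname{div}e$. The symbol $kk^\top/|k|^2$ is singular only at zero. Smoothly removing frequencies $|k|\lesssim\delta$ discards a part of $e$ whose mean square norm is $O(\delta^d\varepsilon^2)$. Apply Lemma 4 and let $\delta\to0$. The angular average of the symbol is $I/d$, so the limit is $d^{-1}\langle\!\langle F^2(1-F)\,Y\cdot s\rangle\!\rangle$.

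By (4), the three limits sum to
$$\int p^2\Psi'(p)\,Y\cdot s=\int pY\cdot\nabla\Psi(p)=\operatorname{Cov}_p\big(\varphi,\Psi(p)\big).\qquad\square$$

### A.6 REVERSE DIFFUSION

Let $\gamma\in[0,T]$ be the running noise level. Now $p,s,\hat p,\xi,G,v,e$ and $u=\hat s-s$ all refer to level $\gamma$. Put
$$\omega(\gamma)=P^{-1/2}(\ell^2+\gamma)^{-d/4-1/2}.$$
Since $d\ge2$, we have $\int_0^T\omega\prec\ell\varepsilon$. Uniformly in $\gamma$,
$$|\xi|_{1-r}\prec\varepsilon,\qquad |\xi|_{1-r}+|\nabla\xi|_{-r}\prec\omega .$$
For $\gamma\le\ell^2$ this is Lemma 1(b). For larger dyadic $\gamma$, Bernstein's inequality on a fine grid gives $\|\nabla^j\xi\|_\infty\prec P^{-1/2}\gamma^{-d/4-j/2}$ for $j=0,1$. Contraction of the heat flow covers the intermediate levels.

Use Lemma 1(a), equation (14), and the identity $\nabla Gg=G\nabla g-G(\nabla p\,Gg)$. They give
$$|v|_r\prec\varepsilon,\qquad |\nabla v|_r+|e|_r+|\nabla e|_r\prec\omega,\qquad |u|_r\prec\omega+\ell^{2r}. \tag{20}$$

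**Proof of Theorem 1 for $q^{\rm R}$.** The sampler's density $q_\gamma$ solves $\mathcal Lq=0$, where
$$\mathcal Lq=\partial_\gamma q+\tfrac12\Delta q-\operatorname{div}(q\hat s).$$
Applying $\partial_\gamma-\frac12\Delta$ to $(A+p)v=\xi$ gives $\partial_\gamma v=\frac12\Delta v+G(\nabla p\cdot\nabla v)$. Also $u=\nabla v+e-GAs-G(\xi u)$. Substituting these,
$$\mathcal L[p(1+v)]=(pG-1)(\nabla p\cdot\nabla v)-\operatorname{div}\Big(p\big[e-GAs-G(\xi u)+vu\big]\Big).$$
By (5) and (20), the supremum of the right side is
$$\prec\omega+\ell^{2r}+\ell^{-1}\varepsilon(\omega+\ell^{2r}).$$
The evolution contracts $L^1$ as $\gamma$ decreases, and the initial discrepancy at $\gamma=T$ is $O(P^{-2})$. Integrating in $\gamma$,
$$\sup_\gamma\|q_\gamma-p(1+v)\|_1\prec\varepsilon^2+\ell\varepsilon+\ell^{2r}. \tag{21}$$
Taking $\gamma=\beta$ proves (2). The total variation claim follows as before. □

**Proof of Theorem 2 for $q^{\rm R}$.** For $\gamma\ge\beta$, let
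$$\varphi_\gamma=\frac{e^{(\gamma-\beta)\Delta/2}(\varphi p_\beta)}{p_\gamma}.$$
Its spatial derivatives are uniformly bounded, $\varphi_\beta=\varphi$, and $\partial_\gamma\varphi_\gamma=\frac12\Delta\varphi_\gamma+s\cdot\nabla\varphi_\gamma$.

Equation (1) gives $\mathcal L\hat p=\operatorname{div}(A\hat s)$. Hence
$$\frac d{d\gamma}\int\varphi_\gamma(q_\gamma-\hat p)=-\int(q_\gamma-\hat p)\,u\cdot\nabla\varphi_\gamma+\int\hat s\cdot A\nabla\varphi_\gamma .$$
Write $q_\gamma-\hat p=[q_\gamma-p(1+v)]+pv-\xi$. By (5), (20) and (21), the right side is
$$\prec(\varepsilon+\ell^{2r})(\omega+\ell^{2r})+\ell^{2r}.$$
Integrating from $\beta$ to $T$ gives
$$\Big|\int\varphi\,q^{\rm R}-\int\varphi\,d\hat p_\beta\Big|\prec\ell\varepsilon^2+\ell^{2r}.$$
For $\alpha>d/(d+2r)$, this is polynomially smaller than $\varepsilon^2=m/P$. □
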